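# Adaptive Markov Chain Monte Carlo with Moving Directions: A Lipschitz Threshold and Nikodym Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Metropolis-within-Gibbs samplers on $\mathbb R^d$, $d\ge2$, whose update directions are adapted. The target density is locally bounded above and below, and a simultaneous geometric drift condition is assumed. If the directions are tuned by stochastic approximation with vanishing steps, every bounded Lipschitz rule gives convergence in total variation. No weaker modulus of continuity does. When the parameter can turn each direction freely, a Baire-generic perturbation with such a modulus confines the sampler to a Lebesgue null set, however fast the steps decrease. For arbitrary slowly varying directions, mixed with a full-dimensional move, the strong law for targets and integrands of positive smoothness is equivalent to a uniform form of the Nikodym set conjecture. It holds for $d=2,3$.

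## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm estimates $\pi(f)$ by $n^{-1}\sum_{k=1}^nf(X_k)$, where $X_{n+1}$ is drawn from $P_{\theta_n}(X_n,\cdot)$ and each kernel $P_\theta$ leaves $\pi$ invariant. In *controlled* MCMC, the parameter follows the recursion

$$\theta_{n+1}=\theta_n+\gamma_{n+1}H(\theta_n,X_n,X_{n+1}).\tag{1}$$

Atchadé et al. (2011, Theorems 1.3.5 and 1.4.3), building on Roberts and Rosenthal (2007), prove convergence in total variation and a strong law of large numbers. They need no smoothness of $\pi$, $f$ or $H$. They assume a simultaneous drift and minorization condition (their B1), and that $P_{\theta_{n+1}}-P_{\theta_n}$ is small in total variation or in a weighted norm (their A2 and B2). They explain A2 as a condition on the change of the *parameter*, which the user controls. We ask how much of their theory survives when only the parameter is known to change slowly.

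The distinction matters for Metropolis-within-Gibbs samplers which learn their update directions, such as those of Andrieu and Thoms (2008) and Bai (2009). Two different lines through a point carry mutually singular proposals. Hence A2 fails if the directions move at every step, however small the moves are.

Later general theory does not settle the question. Fort et al. (2011) and Laitinen and Vihola (2024) weaken the hypotheses, but still measure adaptation in norms of total variation type. Brown and Rosenthal (2024) use Wasserstein distances, and obtain weak convergence and a weak law for Lipschitz functions. Hofstadler and Rudolf (2026) combine Wasserstein contraction with increasingly rare adaptation. The counterexample of Łatuszyński et al. (2013) for adaptive Gibbs samplers escapes to infinity, which a drift condition excludes.

We give three answers, for a density which is locally bounded above and below, under a simultaneous geometric drift condition.

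1. If $H$ is bounded and Lipschitz and $\gamma_n\to0$, both limit theorems hold without A2 or B2 (Theorem 3.1).
2. Our main result is that this cannot be improved (Theorem 3.2). Take any modulus of continuity weaker than Lipschitz and any step sizes, and suppose that the parameter can turn each direction freely. Then a generic perturbation of any locally Lipschitz rule puts all directional proposals, from the second step on, in one null set. Both limit theorems then fail, even under B1. For some discontinuous targets, the purely directional sampler gives wrong limits even for smooth functions (Corollary 3.3).
3. Suppose only that the changes of the directions tend to zero, and that a full-dimensional move has positive probability. Then the strong law for all targets and bounded integrands of positive smoothness is *equivalent* to a uniform form of the Nikodym set conjecture (Theorems 4.1 and 4.2). It therefore holds for $d=2$ by Córdoba (1977), and for $d=3$ by Wang and Zahl (2025).

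Several ideas come from geometric measure theory. The trap is built from the sets of Nikodym (1927) and Falconer (1986). Baire's theorem was applied to Besicovitch sets by Körner (2003). The contrast between Lipschitz and Hölder direction fields is familiar from Zygmund's differentiation problem; see Lacey and Li (2010). The projective passage from Kakeya to Nikodym estimates is due to Tao (1999); see also Keleti (2016). Enlarging a set by adding a thin set, as in Lemma 6.6, is an idea used by Keleti and Máthé (2022).

Section 2 defines the samplers. Section 3 treats the recursion (1), and Section 4 treats arbitrary adaptation. Proofs are collected in Section 5 and auxiliary results in Section 6.

## 2 Algorithms

### 2.1 A general framework

Let $d\ge2$ and $\beta\in[0,1)$. Let $\mathsf U$ be a compact set of invertible $d\times d$ matrices. Fix $\Lambda\ge1$ which bounds the Frobenius norms $|U|$ and $|U^{-1}|$ on $\mathsf U$.

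The process $\{(X_n,U_n),n\ge0\}$ takes values in $\mathbb R^d\times\mathsf U$ and is adapted to a filtration $\{\mathcal F_n\}$. The innovation $(I_n,Z_n,W_n)$ is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$, and its three components are independent. The vector $Z_n$ is standard Gaussian and $W_n$ is uniform on $(0,1)$. The index $I_n$ equals $0$ with probability $\beta$, and each of $1,\dots,d$ with probability $(1-\beta)/d$. The proposal is

$$Y_{n+1}=\begin{cases}X_n+Z_{n+1}&\text{if }I_{n+1}=0,\\ X_n+Z^i_{n+1}U_ne_i&\text{if }I_{n+1}=i\ge1.\end{cases}$$

We set $X_{n+1}=Y_{n+1}$ if $W_{n+1}\le\pi(Y_{n+1})/\pi(X_n)$, and $X_{n+1}=X_n$ otherwise. A constant matrix $U$ gives a $\pi$-reversible kernel $P_U$. The case $\beta=0$ is the random scan Metropolis-within-Gibbs sampler along the columns of $U$.

**M1** $\pi$ is a Borel probability density, bounded above and away from zero on bounded sets.

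**M2** There are $\lambda\in(0,1)$, $b<\infty$ and a Borel function $V\ge1$, bounded on bounded sets and with bounded level sets, such that $P_UV\le\lambda V+b$ for all $U\in\mathsf U$. Moreover, $\mathbb E[V(X_0)]<\infty$.

The drift inequality holds for every density within constant factors of the standard Gaussian density $\varphi$ (Lemma 6.2). Under M1 and M2, the kernels are geometrically ergodic uniformly in $U$ (Lemma 6.1). If also $\beta>0$, bounded sets are uniformly 1-small, so B1 of Atchadé et al. (2011) holds.

On the other hand, suppose that $Ue_i$ is parallel to no column of $U'$. The line $\mathbb RUe_i$ without the origin is null for $P_{U'}(0,\cdot)$, while its mass under $P_U(0,\cdot)$ is bounded below. The kernels thus stay a fixed distance apart in total variation, however close $U'$ is to $U$.

### 2.2 Controlled directions

Three conditions will be used for the recursion (1).

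**C1** $U_n=U(\theta_n)$, where $U:\mathbb R^p\to\mathsf U$ is Lipschitz, $\theta_0$ is deterministic, and (1) holds with deterministic steps $\gamma_n>0$, $\gamma_n\to0$.

**C2** Either $H$ is bounded and Lipschitz, or $H$ is locally Lipschitz and $\sup_n|\theta_n|<\infty$ a.s.

**C3** For each $i$, the map $u_i(\theta)=U(\theta)e_i/|U(\theta)e_i|$ is a $C^1$ submersion from $\mathbb R^p$ to the unit sphere.

As an example of C1 and C2, take the mean and covariance recursion of the adaptive Metropolis algorithm (Atchadé et al., 2011, (1.2)–(1.3)). Let $U(\theta)$ be the square root of the covariance, with eigenvalues clipped to a compact subinterval of $(0,\infty)$. If $|x|^2\le CV^\alpha(x)$ for some $\alpha<1$, the parameter is a.s. bounded by Lemma 6.1(iii).

Condition C3 says that the parameter can turn each direction freely. It holds for $d=2$, $p=1$ when $U(\theta)$ is the rotation of angle $\theta$. In any dimension, it holds for $U(\theta)=\mathrm{Id}+\theta/(2\sqrt{1+|\theta|^2})$, $\theta\in\mathbb R^{d\times d}$.

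## 3 Convergence of the marginal distribution

### 3.1 Notations

We write $\mathrm{Leb}$ for Lebesgue measure, $B_R$ for the open ball of radius $R$ about the origin, and $\|\mu\|_{\rm TV}=\sup_{|f|\le1}|\mu(f)|$. The set $\mathcal L_{V^\alpha}$ consists of the Borel functions $f$ with $f/V^\alpha$ bounded. The constant $C$ may change from line to line.

A *modulus* is a nonzero, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Set

$$\|h\|_\omega=\sup_z|h(z)|+\sup_{z\ne z'}\frac{|h(z)-h(z')|}{\omega(|z-z'|)}.$$

Let $\mathcal B_\omega$ be the closure in this norm of the compactly supported Lipschitz maps $\mathbb R^p\times\mathbb R^d\times\mathbb R^d\to\mathbb R^p$. It is a Banach space.

### 3.2 Main result

We begin with the positive side.

**Theorem 3.1.** *Assume M1, M2, C1 and C2. Then $\|\mathbb P(X_n\in\cdot)-\pi\|_{\rm TV}\to0$. For every $\alpha\in(0,1)$ and $f\in\mathcal L_{V^\alpha}$,*

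$$\lim_n n^{-1}\sum_{k=1}^nf(X_k)=\pi(f)\quad\text{a.s.}\tag{2}$$

By concavity, $\omega(r)/r$ either stays bounded or tends to infinity as $r\to0$. In the first case, Theorem 3.1 covers every $H$ with $\|H\|_\omega<\infty$. The second case includes all Hölder moduli of order less than one, and moduli such as $r\log\log(1/r)$ near zero.

**Theorem 3.2.** *Assume C1 and C3, and let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\to0$. Fix $\theta_0$, the steps, the law of $X_0$, and a locally Lipschitz rule $H_0$. For every $h$ in a dense $G_\delta$ subset of $\mathcal B_\omega$, there is a Borel set $\mathsf N$ with $\mathrm{Leb}(\mathsf N)=0$ and the following property. For every positive Borel density $\pi$ and every $\beta\in[0,1)$, the sampler with rule $H=H_0+h$ satisfies, almost surely,*

$$Y_n\in\mathsf N\quad\text{for all }n\ge2\text{ such that }I_n\ne0.$$

The steps are arbitrary. If $H_0$ is bounded, they can be chosen so that $\theta_n$ converges at any prescribed rate. The initial law is also arbitrary, so starting from the target does not help.

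**Corollary 3.3.** *Let $H$ and $\mathsf N$ be as in Theorem 3.2.*

*(i) If $\beta=0$ and M1 holds, then a.s. $X_n\in\mathsf N$ for all large $n$. Hence $\|\mathbb P(X_n\in\cdot)-\pi\|_{\rm TV}\to2$.*

*(ii) If $\beta>0$ and M1 and M2 hold, then $\liminf_n\mathbb P(X_n\in\mathsf N)>0$ and $\liminf_nn^{-1}\sum_{k=1}^n\mathbb 1_{\mathsf N}(X_k)>0$ a.s.*

*(iii) Let $\beta=0$, $X_0=0$, and let $H_0$ be bounded. For every $\eta>0$, there is a target $\pi$ satisfying M1 and M2, with $\pi(\{x^1>0\})>1-\eta$, such that*

$$\lim_nn^{-1}\sum_{k=1}^nf(X_k)=\int f(x)\varphi(x)\,dx\quad\text{a.s.}$$

*for every bounded continuous $f$.*

The density in (iii) is discontinuous, but it is smooth near every point where the algorithm evaluates it. The wrong limit is therefore not caused by a badly chosen version of the density. Without adaptation, a Metropolis-within-Gibbs chain leaves null sets once every coordinate has moved (Roberts and Rosenthal, 2006).

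## 4 Strong law of large numbers

We now drop the recursion (1), and ask what regularity of $\pi$ and $f$ can replace that of $H$. The only condition on the adaptation is the following.

**D** $|U_{n+1}-U_n|\to0$ a.s.

The Hausdorff content $\mathcal H^t_\infty(A)$ is the infimum of $\sum_ir_i^t$ over countable covers of $A$ by open balls of radii $r_i$. Let $\mathcal Q$ be the class of Borel functions $f$ with the following property: for some $s\in(0,1)$, there are open sets $G$ with arbitrarily small $\mathcal H^{d-s}_\infty(G)$ such that the restriction of $f$ to $G^c$ is continuous.

This is our meaning of *positive smoothness*. By Lemma 6.5, $\mathcal Q$ contains the precise representative of every locally integrable function such that, for some $\sigma\in(0,1]$,

$$\int|f(x+z)-f(x)|\,dx\le C|z|^\sigma,\qquad z\in\mathbb R^d.\tag{3}$$

This includes the functions of bounded variation and the fractional Sobolev spaces $W^{\sigma,1}$.

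For an open set $G$ and $\kappa,R>0$, define

$$\mathcal E_{\kappa,R}(G)=\{x\in B_R:\ \text{some line through }x\text{ meets }G\cap B_R\text{ in length}>\kappa\}.$$

This set is open, by Fatou's lemma. The next statement depends only on the dimension.

**N$_d$** For all $s\in(0,1)$ and $\kappa,R>0$, $\mathrm{Leb}(\mathcal E_{\kappa,R}(G))\to0$ as $\mathcal H^{d-s}_\infty(G)\to0$, uniformly over open sets $G\subset\mathbb R^d$.

**Theorem 4.1.** *Assume M1, M2 and D. Let $f\in\mathcal L_{V^\alpha}$ with $\alpha\in(0,1)$. Suppose that either*

*(i) $\pi$ and $f$ are continuous, or*

*(ii) $\beta>0$, N$_d$ holds, and $\pi,f\in\mathcal Q$.*

*Then (2) holds. If $f$ is bounded, then also $\mathbb E[f(X_n)]\to\pi(f)$.*

Case (i) is in the spirit of Brown and Rosenthal (2024), and is needed for Corollary 3.3(iii). In case (ii), the geometric hypothesis is necessary.

**Theorem 4.2.** *Suppose that N$_d$ fails. Let $\beta\in(0,1)$, $\pi=\varphi$, $X_0=0$, and let $\epsilon_n\in(0,1/2]$ be arbitrary. There are Borel maps $\Xi_n$ with $|\Xi_n-\mathrm{Id}|\le\epsilon_n$, and an open set $G$, such that the sampler with $U_n=\Xi_n(X_n)$ satisfies*

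$$\liminf_nn^{-1}\sum_{k=1}^n\mathbb 1_G(X_k)>\pi(G)\quad\text{a.s.}$$

*The function $\mathbb 1_G$ belongs to $\mathcal Q$ and satisfies (3).*

To locate N$_d$ among known statements, recall that a $\delta$-tube is the $\delta$-neighbourhood of a unit segment.

**K$_d$** For every $\epsilon>0$ there is $K$ such that the following holds for all small $\delta$. Let $\mathbb T$ be a family of $\delta$-tubes in the unit ball of $\mathbb R^d$ with $\delta$-separated directions. Let $Y(T)\subset T$ be measurable sets with $\mathrm{Leb}(Y(T))\ge\mu\,\mathrm{Leb}(T)$. Then

$$\mathrm{Leb}\Big(\bigcup_{T\in\mathbb T}Y(T)\Big)\ge\delta^\epsilon\mu^K\sum_{T\in\mathbb T}\mathrm{Leb}(T).$$

This is a weak form of the Kakeya maximal conjecture. It follows from Córdoba (1977) for $d=2$, and from Wang and Zahl (2025, Theorem 1.2) for $d=3$.

**Proposition 4.3.** *K$_d$ implies N$_d$. In turn, N$_d$ implies the Nikodym set conjecture in $\mathbb R^d$: if a Borel set meets in positive length some line through each point of a set of positive measure, then it has Hausdorff dimension $d$.*

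Together, these three results give the following.

**Corollary 4.4.** *Fix $d\ge2$ and $\beta\in(0,1)$. The strong law (2) holds for all samplers satisfying M1, M2 and D with $\pi\in\mathcal Q$, and all bounded $f\in\mathcal Q$, if and only if N$_d$ holds. In particular, it holds for $d=2$ and $d=3$.*

We do not prove N$_d$ for $d\ge4$. A recent preprint (OpenAI, 2026) announces the Kakeya set conjecture in $\mathbb R^4$. That statement concerns whole segments, and we do not use it.

## 5 Proof of the main results

### 5.1 Comparison with a frozen chain

Let $\bar X^k$ be the chain which starts from $X_k$ at time $k$ and uses the same innovations as $X$, but keeps the matrix $U_k$. Its proposals are denoted by $\bar Y^k$. Comparison with such a chain goes back to Roberts and Rosenthal (2007). Here we compare the chains only after a few steps which smooth their laws.

For $R>0$, let $a=\inf\{\pi(y)/\pi(x):|x|,|y|\le R+d\Lambda\}$. We use one of the following two families of events, which involve $\ell$ steps:

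$$A_k=\{|X_k|<R;\ I_{k+i}=i,\ |Z^i_{k+i}|\le1,\ W_{k+i}\le a\text{ for }1\le i\le d\},\qquad\ell=d,\tag{4}$$

or, when $\beta>0$,

$$A_k=\{|X_k|<R;\ I_{k+1}=0,\ |Z_{k+1}|\le1,\ W_{k+1}\le a\},\qquad\ell=1.\tag{5}$$

On $A_k$, both chains accept these $\ell$ proposals. Also, $\mathbb P(A_k|\mathcal F_k)=p_0\mathbb 1_{\{|X_k|<R\}}$ for a constant $p_0\in(0,1)$.

**Proposition 5.1.** *Assume M1 and M2, and choose (4) or (5). Let $\mathsf F$ be a set of Borel functions bounded by 1. Suppose that, for all $R>0$ and $m\ge\ell$, there are random variables $r_k\in[0,2]$ with $r_k\to0$ a.s. such that, for each $f\in\mathsf F$,*

$$\big|\mathbb E\big[\{f(X_{k+m})-f(\bar X^k_{k+m})\}\mathbb 1_{A_k}\,\big|\,\mathcal F_k\big]\big|\le r_k\quad\text{a.s.}\tag{6}$$

*Then $\sup_{f\in\mathsf F}|\mathbb E[f(X_n)]-\pi(f)|\to0$, and (2) holds for each $f\in\mathsf F$.*

*Proof.* Fix $\eta>0$ and $v\ge1$. Choose $R$ so that $V\ge\{v+b/(1-\lambda)\}/\eta$ outside $B_R$. Then choose $J$ with $(1-p_0)^{J/2}\le\eta$. Put $k_j=n+j\ell$ for $0\le j<J$, and work conditionally on $\mathcal F_n$, on the event $\{V(X_n)\le v\}$.

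By Lemma 6.1(ii), each $X_{k_j}$ is outside $B_R$ with probability at most $\eta$. So, with probability at least $1-2\eta$, at least half of them are in $B_R$. Each such visit is followed by $A_{k_j}$ with conditional probability $p_0$. The probability that no $A_{k_j}$ occurs is therefore at most $3\eta$.

By Lemma 6.1(i), there is $N\ge J\ell$ such that $\|P_U^m(x,\cdot)-\pi\|_{\rm TV}\le\eta$ for all $U$, $|x|\le R+d\Lambda$ and $m\ge N-J\ell$. Decompose according to the first $j$ for which $A_{k_j}$ occurs; the event that no earlier one occurs is in $\mathcal F_{k_j}$. Use (6) to replace $X_{n+N}$ by $\bar X^{k_j}_{n+N}$, and then condition on $\mathcal F_{k_j+\ell}$. This gives

$$|\mathbb E[f(X_{n+N})|\mathcal F_n]-\pi(f)|\le7\eta+\rho_n+2\cdot\mathbb 1_{\{V(X_n)>v\}}.$$

Here $\rho_n=\sum_{j<J}\mathbb E[r^{(j)}_{k_j}|\mathcal F_n]$, and $r^{(j)}$ is the sequence in (6) for $m=N-j\ell$. The variables $\rho_n$ are bounded, and they tend to zero a.s. by Lemma 6.1(iv).

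Taking expectations and using Lemma 6.1(ii) bounds the limit superior of the marginal error by $7\eta+C/v$, uniformly on $\mathsf F$. Averaging over $n$ and using Lemma 6.1(iii)–(iv) bounds that of the error in (2) by $7\eta+C/\sqrt v$, a.s. Let $\eta\to0$ and $v\to\infty$. □

To pass from bounded functions to $f\in\mathcal L_{V^\alpha}$, let $f_M=(-M)\vee(f\wedge M)$. For $\alpha<\alpha'<1$, we have $|f-f_M|\le CM^{1-\alpha'/\alpha}V^{\alpha'}$. By Lemma 6.1(i) and (iii), (2) for all $f_M$ implies (2) for $f$. Truncation preserves continuity and membership of $\mathcal Q$. In Theorems 3.1 and 4.1 we may thus assume $|f|\le1$.

### 5.2 Proof of Section 3

**Proof of Theorem 3.1**

We use (4), and let $\mathsf F$ consist of all Borel functions bounded by 1. Given $(X_k,\theta_k)=(x,\theta)$, let $\Delta_k(x,\theta)$ be the total variation distance between the laws of $X_{k+m}$ and $\bar X^k_{k+m}$, both restricted to $A_k$.

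Let $\Theta=\mathbb R^p$ in the first case of C2, and let $\Theta$ be any closed ball in the second. It suffices to prove that $\Delta_k\to0$ uniformly on $B_R\times\Theta$. In the second case, (6) then follows by using a ball of random integer radius which contains the whole path of the parameter. By compactness, it is enough to consider a sequence of triples $(k,x,\theta)$, with $k\to\infty$, along which $x$ and $U(\theta)$ converge.

Put $t=(Z^1_{k+1},\dots,Z^d_{k+d})\in\mathsf T=[-1,1]^d$. Fix the later innovations $\xi=(I_{k+j},Z_{k+j})_{d<j\le m}$, and a pattern $\sigma$ of acceptances and rejections at those steps. When this pattern is imposed, the state, proposal and parameter at time $k+j$ are deterministic functions $x_j,y_j,\vartheta_j$ of $t$. Define $\bar x_j,\bar y_j$ likewise for the frozen chain.

Let $w(t)$ and $\bar w(t)$ be the probabilities of the pattern for the two chains. Thus $w$ is a product of factors $1\wedge\{\pi(y_j)/\pi(x_{j-1})\}$, $j>d$, or their complements. With $\#$ denoting the image of a measure on $\mathsf T$,

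$$\Delta_k(x,\theta)\le\mathbb E_\xi\sum_\sigma\big\|(x_m)_\#(w\varphi\,dt)-(\bar x_m)_\#(\bar w\varphi\,dt)\big\|_{\rm TV}.\tag{7}$$

Let $\bar\gamma=\max_{k<j\le k+m}\gamma_j$. Let $\|\cdot\|_{\rm Lip}$ be the supremum norm plus the Lipschitz constant on $\mathsf T$. For fixed $\xi$ and $\sigma$, all states stay in a fixed ball. The rule $H$ is bounded and Lipschitz when the states are in this ball and the parameter is within distance 1 of $\Theta$. Induction on $j$ gives

$$\|\vartheta_j-\theta\|_{\rm Lip}+\|x_j-\bar x_j\|_{\rm Lip}+\|y_j-\bar y_j\|_{\rm Lip}=O(\bar\gamma).$$

Indeed, $(y_{j+1}-\bar y_{j+1})-(x_j-\bar x_j)$ is either zero or $\tau\{U(\vartheta_j)-U(\theta)\}e_i$, where $\tau$ is a coordinate of $t$ or a constant. The next increment of the parameter is $\gamma_{k+j+1}$ times a function of bounded Lipschitz norm.

For $j\ge d$, the maps $\bar x_j$ and $\bar y_{j+1}$ are affine with linear part $U(\theta)$. Along our sequence they converge to invertible affine maps, and $x_j,y_{j+1}$ converge to the same maps in $\|\cdot\|_{\rm Lip}$. By Lemma 6.3(i) applied to $\pi$, the functions $w$ and $\bar w$ have a common limit in measure, hence in $L^1(\mathsf T)$. By Lemma 6.3(ii), each norm in (7) tends to zero. Dominated convergence in $\xi$ completes the proof. □

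**Proof of Theorem 3.2**

*Step 1: a reference chain.* Under a probability $\mathbb Q$, run the algorithm with $\beta=1/2$ and decide each acceptance by an independent fair coin. For a given rule, $(\theta_n,X_n)$ is a deterministic function of $X_0$, of $(I_k,Z_k)_{k\le n}$ and of the first $n$ decisions. For any $\pi$ and $\beta$, the joint law of these variables is absolutely continuous with respect to their law under $\mathbb Q$.

Let $T$ be an independent standard normal variable. It suffices to find a null set $\mathsf N$ such that

$$\mathbb Q\big(X_n+Tu_i(\theta_n)\in\mathsf N\big)=1\quad\text{for all }n\ge1\text{ and }i\le d.\tag{8}$$

Indeed, (8) says that a.s. almost every point of the line $X_n+\mathbb Ru_i(\theta_n)$ is in $\mathsf N$. This property passes to the true sampler by absolute continuity.

*Step 2: category.* Let $O(n,i,\eta)$ be the set of $h\in\mathcal B_\omega$ for which there is an open set $G$ with

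$$\mathrm{Leb}(G)<\eta,\qquad\mathbb Q\big(X_n+Tu_i(\theta_n)\in G\big)>1-\eta.$$

For fixed random inputs, $(\theta_n,X_n)$ depends continuously on $h$. So $O(n,i,\eta)$ is open, by Fatou's lemma. We show below that it is dense. By Baire's theorem, $\bigcap_{n,i,j}O(n,i,2^{-j})$ is then a dense $G_\delta$. For $h$ in this set, with associated open sets $G_{n,i,j}$, the set $\mathsf N=\bigcup_{n,i}\limsup_jG_{n,i,j}$ is null and satisfies (8).

Call a family $\{h_\delta\}$ of compactly supported maps *negligible* if $\sup|h_\delta|=O(\delta)$ and the Lipschitz constants stay bounded as $\delta\to0$. Considering distances below and above $\delta$ separately gives

$$\|h_\delta\|_\omega=O\big(\delta+\delta/\omega(\delta)\big)\longrightarrow0.$$

This is the only use of the hypothesis on $\omega$.

To prove density, start from $H=H_0+h$ with $h$ Lipschitz and compactly supported. We reach $O(n,i,\eta)$ by $n+1$ successive negligible perturbations, each of arbitrarily small norm. We keep the name $H$ for the current rule, and put $\eta'=\eta/(n+1)$.

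*Step 3: making the parameter record the time.* The same rule acts at all times, so a perturbation designed for step $n$ could disturb the earlier steps. We first remove this difficulty. Write $\zeta_j=(\theta_{j-1},X_{j-1},X_j)$. We claim that, after $j\le n$ perturbations, there are

- pairwise disjoint finite sets $\Theta_0=\{\theta_0\},\Theta_1,\dots,\Theta_j$;
- if $j\ge1$, a compact set $K_j\subset\Theta_{j-1}\times\mathbb R^{2d}$;
- an event $E_j$ with $\mathbb Q(E_j)\ge1-j\eta'$, on which $\theta_k\in\Theta_k$ for all $k\le j$, and $\zeta_j\in K_j$ if $j\ge1$.

The claim is trivial for $j=0$. Suppose that it holds for some $j<n$. A perturbation which vanishes for $\theta\in\Theta_0\cup\dots\cup\Theta_{j-1}$ leaves $\theta_0,\dots,\theta_j$ and $X_0,\dots,X_{j+1}$ unchanged on $E_j$.

Choose a compact set $K_{j+1}\subset\Theta_j\times\mathbb R^{2d}$ with $\mathbb Q(E_j,\ \zeta_{j+1}\notin K_{j+1})<\eta'/2$. Let $\chi$ be Lipschitz and compactly supported, equal to 1 on $K_{j+1}$, and zero for $\theta\in\Theta_0\cup\dots\cup\Theta_{j-1}$.

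Take $\epsilon\in(0,1)$ with $p\epsilon<\eta'/2$. Let $\psi$ be the continuous function equal to $k$ on $[k,k+1-\epsilon]$ for each integer $k$, and affine in between. It acts on vectors coordinatewise. For $a\in[0,1]^p$, set

$$h_\delta=\chi\cdot\{\delta\psi(H/\delta+a)-\delta a-H\}.$$

This family is negligible, uniformly in $a$. Fix a small $\delta$.

If $a$ is uniformly distributed, then for each $z\in K_{j+1}$ we have $(H+h_\delta)(z)\in\delta(\mathbb Z^p-a)$ with probability at least $1-p\epsilon$. By Fubini's theorem, for a set of $a$ of positive measure, the event

$$E_{j+1}=E_j\cap\{\zeta_{j+1}\in K_{j+1},\ (H+h_\delta)(\zeta_{j+1})\in\delta(\mathbb Z^p-a)\}$$

has probability at least $1-(j+1)\eta'$. Only countably many $a$ make $\Theta_j+\gamma_{j+1}\delta(\mathbb Z^p-a)$ meet $\Theta_0\cup\dots\cup\Theta_j$, and we avoid them. Since $H+h_\delta$ is bounded on $K_{j+1}$, the new $\theta_{j+1}$ takes finitely many values on $E_{j+1}$. These values form $\Theta_{j+1}$, and the claim follows.

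*Step 4: compressing the lines at time $n$.* For $\vartheta\in\Theta_n$, let

$$K^\vartheta=\{(\theta,x,x')\in K_n:\theta+\gamma_nH(\theta,x,x')=\vartheta\}.$$

These compact sets are disjoint. Choose Lipschitz functions $\chi_\vartheta$ with disjoint compact supports, equal to 1 on $K^\vartheta$ and zero for $\theta\in\Theta_0\cup\dots\cup\Theta_{n-2}$. By C3, $u_i$ has a Lipschitz right inverse $s_\vartheta$ near $u_i(\vartheta)$, with $s_\vartheta(u_i(\vartheta))=\vartheta$.

Apply Lemma 6.4 to the random vector $X_n$, the direction $u_i(\vartheta)$ and the accuracy $\eta'/\#\Theta_n$. It gives maps $g_{\vartheta,\delta}$ and open sets $G_{\vartheta,\delta}$. For small $\delta$, define the negligible family

$$h_\delta(\theta,x,x')=\gamma_n^{-1}\sum_{\vartheta\in\Theta_n}\chi_\vartheta(\theta,x,x')\,\{s_\vartheta(g_{\vartheta,\delta}(x'))-\vartheta\}.$$

On $E_n\cap\{\zeta_n\in K^\vartheta\}$, this perturbation leaves $X_n$ unchanged and makes $u_i(\theta_n)=g_{\vartheta,\delta}(X_n)$. The set $G=\bigcup_\vartheta G_{\vartheta,\delta}$ therefore satisfies $\mathrm{Leb}(G)<\eta'$ and

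$$\mathbb Q\big(X_n+Tu_i(\theta_n)\notin G\big)<n\eta'+\eta'=\eta.$$

This proves density. □

**Proof of Corollary 3.3**

By M1, the conditional probability of an accepted directional move is bounded below while the chain is in a given bounded set. In particular, infinitely many such moves occur when $\beta=0$, which gives (i).

The same bound gives $\mathbb P(X_{n+1}\in\mathsf N|\mathcal F_n)\ge c_v\mathbb 1_{\{V(X_n)\le v\}}$ for $n\ge1$, with $c_v>0$. Take $v$ large and use Lemma 6.1(ii)–(iv) to obtain (ii).

For (iii), let $G$ be an open set of Gaussian measure at most $1/4$ which contains $\mathsf N$ and the $d$ lines $\mathbb Ru_i(\theta_0)$. Define

$$\pi(x)\propto\varphi(x)\big(1+M\mathbb 1_{\{x^1>0,\ x\notin G\}}\big).$$

By Lemma 6.2, M1 and M2 hold. Also $\pi(\{x^1\le0\})\le2/M<\eta$ for large $M$. The sampler with target $\varphi$ has all its states and proposals in $G$, where $\pi$ is proportional to $\varphi$. With the same innovations, the samplers for $\pi$ and $\varphi$ thus coincide a.s. Condition D holds because $H$ is bounded. Now apply Theorem 4.1(i) to the target $\varphi$. □

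### 5.3 Proof of Section 4

**Proof of Theorem 4.1**

We check (6) for $\mathsf F=\{f\}$, using (4) in case (i) and (5) in case (ii). Fix $R$, $m$ and $\eta>0$. Choose $L$ with $m\,\mathbb P(|Z_1|>L)\le\eta$, and set

$$R'=R+m\Lambda L,\qquad\Omega_j=A_k\cap\{|Z_{k+i}|\le L\text{ for }1\le i\le j\}.$$

On $\Omega_j$, $j\le m$, all states and proposals between times $k$ and $k+j$ lie in $B_{R'}$.

*Step 1: in case (ii), proposals avoid sets of small content.* We claim that, for all $1\le j\le m$, $s\in(0,1)$ and $\eta'>0$, there is $c>0$ such that

$$G\text{ open},\ \mathcal H^{d-s}_\infty(G)<c\quad\Longrightarrow\quad\mathbb P(\Omega_j,\ Y_{k+j}\in G\,|\,\mathcal F_k)\le\eta'.\tag{9}$$

The constant $c$ depends neither on $k$ nor on the adaptation, so (9) also applies to $\bar Y^k$.

For $j=1$, the probability is at most $\mathrm{Leb}(G)$, which tends to zero with the content. Suppose that the claim holds up to $j<m$. Since $|Ue_i|\ge1/\Lambda$, we have on $\Omega_j$

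$$\mathbb P(Y_{k+j+1}\in G\cap B_{R'}\,|\,\mathcal F_{k+j})\le\mathrm{Leb}(G)+\Lambda\kappa+\mathbb 1_{\mathcal E_{\kappa,R'}(G)}(X_{k+j}).$$

Take $\kappa=\eta'/(3\Lambda)$. On $\Omega_j$, the state $X_{k+j}$ is one of $Y_{k+1},\dots,Y_{k+j}$. By Lemma 6.6, the $(d-s/4)$-content of $\mathcal E_{\kappa,R'}(G)$ tends to zero with the $(d-s)$-content of $G$. The induction hypothesis, with $s/4$ and $\eta'/(3m)$, then gives (9) for $j+1$.

*Step 2: coupling.* In case (i), let $G=\emptyset$. In case (ii), choose an open set $G$ such that $\pi$ and $f$ are continuous on $G^c$ and the probabilities in (9) are at most $\eta/m$. This is possible with the smaller of the two values of $s$ attached to $\pi$ and $f$, since a content less than 1 does not increase with its exponent.

Both functions are uniformly continuous on the compact set $\overline{B_{R'}}\setminus G$. Hence there is $\delta>0$ such that

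$$x,\bar x,y,\bar y\in\overline{B_{R'}}\setminus G,\qquad|x-\bar x|\vee|y-\bar y|\le mL\delta\tag{10}$$

implies $|f(x)-f(\bar x)|\le\eta$ and $|\pi(y)/\pi(x)-\pi(\bar y)/\pi(\bar x)|\le\eta/m$.

Let $S_j$ be the event that, at step $k+j$, the current states and proposals of the two chains satisfy (10) but the decisions differ. The variable $W_{k+j}$ is independent of these four points, so $\mathbb P(S_j|\mathcal F_k)\le\eta/m$. Let $D_k=\{\max_{0\le j<m}|U_{k+j}-U_k|>\delta\}$.

Suppose that $\Omega_m$ occurs, that none of $D_k,S_1,\dots,S_m$ occurs, and that no proposal of either chain falls in $G$. The two chains make the same first step. In case (ii) this step is accepted, so all later states are outside $G$. By induction on $j$, the chains take the same decisions and are within $jL\delta$ of each other at time $k+j$. Consequently,

$$\mathbb E\big[|f(X_{k+m})-f(\bar X^k_{k+m})|\mathbb 1_{A_k}\,\big|\,\mathcal F_k\big]\le9\eta+2\,\mathbb P(D_k|\mathcal F_k).$$

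The last term tends to zero a.s., by D and Lemma 6.1(iv). Since $\eta$ is arbitrary, the left side can serve as $r_k$ in Proposition 5.1. □

**Proof of Theorem 4.2**

Since N$_d$ fails, there are $s\in(0,1)$, constants $\kappa,R,c>0$ and open sets $G_j\subset B_R$ such that $\mathcal H^{d-s}_\infty(G_j)\to0$ and $\mathrm{Leb}(\mathcal E_{\kappa,R}(G_j))\ge c$.

Let $E_j$ be the open set of $x\in B_R$ for which some $w\in[-1,1]^{d-1}$ satisfies

$$\mathrm{Leb}\{t:x+t(1,w)\in G_j\}>\kappa/\sqrt d.$$

After permuting the coordinates of $G_j$, we may assume that $\mathrm{Leb}(E_j)\ge c/d$. By Fatou's lemma, $w$ can be taken rational, which gives a Borel choice $w_j(x)$.

For each $n$, take an integer $M\ge\sqrt d/\epsilon_n$, and then $j$ with $M^{d-1}\mathcal H^{d-s}_\infty(G_j)<2^{-n}$. Let $Q=(-R,R)^d$. There are $M^{d-1}$ maps $L(x^1,x')=(x^1,x'/M+\tau)$ which send $Q$ onto disjoint boxes inside $Q$. Put $E'_n=\bigcup_LL(E_j)$ and $G'_n=\bigcup_LL(G_j)$. These maps are 1-Lipschitz with Jacobian $M^{1-d}$, so

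$$\mathrm{Leb}(E'_n)\ge c/d,\qquad\mathcal H^{d-s}_\infty(G'_n)<2^{-n}.$$

For $x=L(z)\in E'_n$, let $\Xi_n(x)$ be the identity matrix with first column replaced by $(1,w_j(z)/M)$. Elsewhere let $\Xi_n=\mathrm{Id}$. Then $|\Xi_n-\mathrm{Id}|\le\epsilon_n$. For $x\in E'_n$, the set of $t\in[-2R,2R]$ with $x+t\,\Xi_n(x)e_1\in G'_n$ has measure more than $\kappa/\sqrt d$.

By Lemmas 6.2 and 6.1(iii), the chain a.s. spends at least half of its time, asymptotically, in some bounded set $\{V\le v\}$. From that set, a full-dimensional move lands in $E'_n$ and is accepted with probability bounded below. From $E'_n$, the same is true of a move along the first column into $G'_n$. Hence there is $c'>0$, independent of $n$, such that

$$\mathbb P(X_{n+1}\in G'_n\,|\,\mathcal F_{n-1})\ge c'\,\mathbb 1_{\{V(X_{n-1})\le v\}}.$$

Cover $\bigcup_{n\ge n_0}G'_n$ by open balls with $\sum_ir_i^{d-s}\le2^{1-n_0}$, and let $G$ be their union. By Lemma 6.1(iv), the lower frequency of visits to $G$ is a.s. at least $c'/2$. For large $n_0$, we have $\pi(G)<c'/2$.

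Finally,

$$\int|\mathbb 1_G(x+z)-\mathbb 1_G(x)|\,dx\le C\sum_i\min(r_i^d,r_i^{d-1}|z|)\le C|z|^s.$$

To see that $\mathbb 1_G\in\mathcal Q$, discard all but finitely many of the balls, together with a neighbourhood of the boundary spheres of those which remain. The function is continuous on what is left. Spheres have zero $(d-s)$-content, so the discarded set can have arbitrarily small content. □

**Proof of Proposition 4.3**

Assume K$_d$. We first bound a set of directions. Let $G$ be an open subset of a fixed ball, covered by balls with $\sum_ir_i^{d-s}\le c$, where $c$ is small. We claim that the directions of the lines meeting $G$ in length more than $\kappa$ have outer measure at most $Cc$.

By scaling, assume $G\subset B_{1/4}$. Let $G_k$ be the part of $G$ covered by the balls with radii in $(\delta/2,\delta]$, where $\delta=2^{-k}$. There are at most $Cc\,\delta^{s-d}$ such balls, and only large $k$ occur. Each of our lines meets some $G_k$ in length more than $\kappa/(2k^2)$.

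For given $k$, choose a maximal $\delta$-separated set of directions of such lines, and let $m_k$ be its size. Around each chosen line, take the $\delta$-tube $T$ centred at the point nearest the origin. Let $Y(T)$ be the $\delta$-neighbourhood of the intersection of the line with $G_k$. It occupies a fraction at least $1/(Ck^2)$ of $T$, and it lies in the union of the doubled balls. Thus K$_d$, with $\epsilon=s/2$, gives

$$m_k\delta^{d-1}\le Cc\,k^{2K}2^{-ks/2}.$$

Summing over $k$ proves the claim.

Now let $E$ be the open set of points of $\mathcal E_{\kappa,R}(G)$ for which the line can be taken with direction $(1,w)$, $w\in[-1,1]^{d-1}$. Up to permutations of the coordinates, it suffices to bound $\mathrm{Leb}(E)$. Fix $a\in(-R,R)$. The line through a point $(a,x')\in E$ meets $G\cap D_a$ in length more than $\kappa/2$, where

$$D_a=\{y\in B_R:|y^1-a|>\kappa/(4\sqrt d)\}.$$

On $D_a$, the map $\Psi(y^1,y')=(1,y')/(y^1-a)$ is bounded and bi-Lipschitz, with constants depending only on $\kappa,R,d$. Moreover,

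$$\Psi(a+t,x'+tw)=(0,w)+t^{-1}(1,x').$$

The image of the line therefore has direction $(1,x')$. Apply the claim to $\Psi(G\cap D_a)$. When the content of $G$ is small, the section $\{x':(a,x')\in E\}$ has measure at most $C\mathcal H^{d-s}_\infty(G)$. Integration over $a$ gives N$_d$.

For the second assertion, let $A$ be a Borel set of Hausdorff dimension less than $d$. For some $s\in(0,1)$, it is contained in open sets of arbitrarily small $(d-s)$-content. By N$_d$, the points of $B_R$ on a line meeting $A\cap B_R$ in length more than $\kappa$ form a null set. Take a countable union over $\kappa$ and $R$. □

## 6 Technical lemmas

**Lemma 6.1.** *Assume M1 and M2.*

*(i) $\pi(V)<\infty$, and $\sup_U\|P_U^n(x,\cdot)-\pi\|_{\rm TV}\le C\rho^nV(x)$ for some $\rho<1$.*

*(ii) $\mathbb E[V(X_{n+k})|\mathcal F_n]\le V(X_n)+b/(1-\lambda)$.*

*(iii) For $\alpha\in(0,1)$, $\limsup_nn^{-1}\sum_{k=1}^nV^\alpha(X_k)\le b^\alpha/(1-\lambda^\alpha)$ a.s.*

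*(iv) Let $\xi_k$ be uniformly bounded random variables. If $\xi_k$ is $\mathcal F_{k+N}$-measurable for a fixed $N$, then $n^{-1}\sum_{k=1}^n(\xi_k-\mathbb E[\xi_k|\mathcal F_k])\to0$ a.s. If $\xi_k\to0$ a.s., then $\mathbb E[\xi_k|\mathcal F_k]\to0$ a.s.*

*Proof.* Iterating the drift inequality gives (ii), and also $P_U^dV\le\lambda V+b/(1-\lambda)$. Accepted moves along the columns $1,\dots,d$ show that $P_U^d(x,\cdot)\ge c\,\mathrm{Leb}(\cdot\cap B_1)$, uniformly over $U$ and over $x$ in any bounded set. By Harris' theorem (Hairer and Mattingly, 2011), a geometric drift inequality and a minorization on a large enough level set give $V$-geometric ergodicity, with constants depending only on the drift and minorization constants. Applied to $P_U^d$, this proves (i).

By Jensen's inequality, $P_UV^\alpha\le\lambda^\alpha V^\alpha+b^\alpha$. The martingale differences $V^\alpha(X_k)-P_{U_{k-1}}V^\alpha(X_{k-1})$ are bounded in $L^{1/\alpha}$, so their averages tend to zero a.s. (Hall and Heyde, 1980, Theorem 2.18). Summing over $k$ gives (iii).

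In (iv), the sum splits into $N$ martingales with bounded increments. For the last assertion, $\limsup_k\mathbb E[|\xi_k|\,|\mathcal F_k]\le\mathbb E[\sup_{j\ge m}|\xi_j|\,|\mathcal F_\infty]$ for each $m$, by martingale convergence. Let $m\to\infty$. □

**Lemma 6.2.** *If $\pi/\varphi$ is bounded above and away from zero, the drift inequality of M2 holds with $V=(\pi/\sup\pi)^{-\tau}$, where $\tau=(1-\beta)/(4d)$.*

*Proof.* Given a proposal with density ratio $r$, the expected factor by which $V$ changes is $r^{-\tau}$ if $r\ge1$, and $1-r+r^{1-\tau}$ otherwise. It is at most $1+\tau$. It tends to 1 as $r\to0$, and to 0 as $r\to\infty$.

Some column satisfies $|\langle x,Ue_i\rangle|\ge|x|/(\Lambda\sqrt d)$. As $|x|\to\infty$, the ratio $\pi(x+tUe_i)/\pi(x)$ tends to 0 for one sign of $t$ and to infinity for the other, uniformly in $U$. The mean factor for this column thus tends to $1/2$. Hence

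$$\limsup_{|x|\to\infty}\sup_U\frac{P_UV(x)}{V(x)}\le1+\tau-\frac{1-\beta}{2d}<1.$$

On bounded sets, $P_UV\le(1+\tau)V$ is bounded. □

**Lemma 6.3.** *Let $\Phi$ be an invertible affine map, and let $\Phi_n:\mathsf T\to\mathbb R^d$ satisfy $\|\Phi_n-\Phi\|_{\rm Lip}\to0$.*

*(i) For every real Borel function $g$, $g\circ\Phi_n\to g\circ\Phi$ in measure.*

*(ii) If $0\le w_n\to w$ in $L^1(\mathsf T)$, then $(\Phi_n)_\#(w_n\,dt)\to\Phi_\#(w\,dt)$ in total variation.*

*Proof.* For large $n$, the maps $\Phi_n$ are uniformly bi-Lipschitz, so $\mathrm{Leb}(\Phi_n^{-1}A)\le C\,\mathrm{Leb}(A)$. Lusin's theorem then reduces (i) to continuous $g$, for which it is clear.

Taking images contracts total variation. In (ii) we may therefore assume that $w_n=w$ is continuous and supported in the interior of $\mathsf T$. Then $\Phi_\#(w\,dt)$ has a continuous density $\rho$ on $\mathbb R^d$, and $\tilde w_n=(\rho\circ\Phi_n)|\det D\Phi_n|\to w$ in $L^1(\mathsf T)$. By the area formula, $(\Phi_n)_\#(\tilde w_n\,dt)$ has density $\rho\mathbb 1_{\Phi_n(\mathsf T)}$. Comparing total masses shows that this density tends to $\rho$ in $L^1$. □

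The next lemma uses Nikodym's theorem in the following form (Nikodym, 1927; Falconer, 1986). *There is a null Borel set $\mathsf N_0\subset\mathbb R^2$ such that almost every $z\in\mathbb R^2$ lies on a line contained in $\mathsf N_0\cup\{z\}$.*

**Lemma 6.4.** *Let $X$ be any random vector in $\mathbb R^d$, and let $T$ be an independent standard normal variable. Let $u$ be a unit vector and $\eta>0$. There is $C$ such that, for every small $\delta$, one can find a $C$-Lipschitz map $g$ from $\mathbb R^d$ to the unit sphere and an open set $G$ with*

$$\sup|g-u|\le C\delta,\qquad\mathrm{Leb}(G)<\eta,\qquad\mathbb P\big(X+Tg(X)\notin G\big)<\eta.$$

*Proof.* By rotation, assume $u=e_1$. Choose $R$ so that $\Omega_R=\{|X|+2|T|<R-1\}$ has probability more than $1-\eta/3$. Put $S=(-R,R)\times(0,1)$.

By Fubini's theorem, the line in Nikodym's theorem is vertical only for a null set of $z$. The set of pairs $(z,w)$ such that $z+t(1,w)\in\mathsf N_0$ for almost every $t$ is Borel. The measurable selection theorem thus gives a Lebesgue measurable function $w_0$ with $z+t(1,w_0(z))\in\mathsf N_0$ for almost every $(z,t)$.

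Let $G_0\supset\mathsf N_0$ be open, with area $\epsilon<\eta/(2R+1)^{d-1}$. Approximate $w_0$ almost everywhere on $S$ by smooth functions with compact support in $S$. Since $G_0$ is open, one of them, say $w$, satisfies

$$\int_S\mathbb P\big(z+T(1,w(z))\notin G_0\big)\,dz<\eta/3.\tag{11}$$

Extend $w$ to the plane with period 1 in the second variable. Put $G_1=G_0+\{0\}\times\mathbb Z$. For $a\in[0,1]^2$ and small $\delta$, define

$$Lx=(x^1+a^1,\ x^2/\delta+a^2),\qquad v(x)=e_1+\delta\,w(Lx)\,e_2,\qquad G=\{y\in(-R,R)^d:Ly\in G_1\}.$$

The map $v$ is Lipschitz uniformly in $a$ and $\delta$, and $|v-e_1|\le C\delta\le1$. Counting periods gives $\mathrm{Leb}(G)\le(2R)^{d-2}(2R+\delta)\epsilon<\eta$. Moreover,

$$L(x+tv(x))=Lx+t\,(1,w(Lx)).$$

Let $a$ be uniformly distributed and independent of $(X,T)$. Given $(X,T)$, on $\Omega_R$, the point $LX$ reduced modulo $\{0\}\times\mathbb Z$ has a density bounded by $\mathbb 1_S$. By (11), some value of $a$ therefore gives $\mathbb P(\Omega_R,\ X+Tv(X)\notin G)<\eta/3$.

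Finally, take $g=v/|v|$. Since $|v|\to1$ uniformly as $\delta\to0$, the laws of $(X,T/|v(X)|)$ and $(X,T)$ are within $\eta/3$ in total variation for small $\delta$. □

The following fact is classical; we include its short proof.

**Lemma 6.5.** *Let a locally integrable Borel function $f$ satisfy (3), and let $f_j(x)$ be its average over $x+B_{2^{-j}}$. Suppose that $f$ is precisely represented, meaning that $f=\lim_jf_j$ wherever this limit exists and is finite. Then $f\in\mathcal Q$.*

*Proof.* Let $Q$ be a dyadic cube of side $2^{-j}$, and let $3Q$ be its concentric triple. Then

$$\sup_Q|f_{j+1}-f_j|\le C2^{2jd}\iint_{3Q\times3Q}|f(y)-f(z)|\,dy\,dz.$$

By (3), the sum of these suprema over $Q$ is at most $C2^{j(d-\sigma)}$. So at most $Cj^22^{j(d-\sigma)}$ of them exceed $j^{-2}$. For $s<\sigma$, the corresponding cubes with $j\ge j_0$ lie in an open set whose $(d-s)$-content tends to zero as $j_0\to\infty$. Outside this set, the continuous functions $f_j$ converge uniformly. □

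**Lemma 6.6.** *Assume N$_d$. For $s\in(0,1)$ and $\kappa,R>0$, $\mathcal H^{d-s/4}_\infty(\mathcal E_{\kappa,R}(G))\to0$ as $\mathcal H^{d-s}_\infty(G)\to0$, uniformly over open sets $G$.*

*Proof.* Let $E=\mathcal E_{\kappa,R}(G)$, and suppose that $\mathcal H^{d-s/4}_\infty(E)\ge c>0$ and $\mathcal H^{d-s}_\infty(G)<1$. We must bound the latter content from below. The constants $C$ depend only on $c$, $s$ and $d$.

By Frostman's lemma (Mattila, 1995, Theorem 8.8), a compact subset of $E$ carries a probability $\mu$ which gives mass at most $Cr^{d-s/4}$ to each ball of radius $r$. Let $A\subset[0,1]$ be a self-similar Cantor set of dimension $s/2$. It can be covered by $Cr^{-s/2}$ intervals of length $r$, for each $r\le1$. Independent samples $a,a'$ from its natural measure satisfy $\mathbb E|a-a'|^{-s/4}<\infty$.

Let $X,X'$ have law $\mu$ and let $g$ be uniform in $B_1$, all variables being independent. Put $D=|a-a'|$. The event $|X-X'+(a-a')g|\le2r$ requires $|X-X'|\le D+2r$. Its probability over $g$ is at most $\{4r/(D+2r)\}^d$. Hence

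$$\mathbb P\big(|X-X'+(a-a')g|\le2r\big)\le Cr^d\,\mathbb E[D^{-s/4}]\le Cr^d.$$

Take $r$ smaller than the distance from the support of $\mu$ to $E^c$. Fix a value of $g$ for which the conditional probability obeys the same bound. The probability density

$$F(y)=\mathbb P(|X+ag-y|<r)/\mathrm{Leb}(B_r)$$

vanishes outside $E+Ag$ and satisfies $\int F^2\le C$. By the Cauchy–Schwarz inequality, $\mathrm{Leb}(E+Ag)\ge1/C$.

Translating the lines shows that $E+Ag\subset\mathcal E_{\kappa,R+1}(G+Ag)$. By N$_d$, the content $\mathcal H^{d-s/2}_\infty(G+Ag)$ is therefore bounded below. On the other hand, the sum of $Ag$ and a ball of radius $\rho\le1$ is covered by $C\rho^{-s/2}$ balls of radius $2\rho$. Thus $\mathcal H^{d-s/2}_\infty(G+Ag)\le C\,\mathcal H^{d-s}_\infty(G)$, which gives the required bound. □
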